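# Training Boltzmann Machines Faster than Quantum Rejection Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiebe, Kapoor and Svore showed that a quantum computer can estimate the log-likelihood gradient of a Boltzmann machine with $E$ edges using $\tilde O(N_{\rm train}E\sqrt\kappa)$ operations, where $\kappa$ bounds the Gibbs weights relative to their mean-field approximation. Under the same promise, we reduce the factor $\sqrt\kappa$ to $\kappa^{0.193}$ for every Boltzmann machine, and to $\kappa^{1/8+o(1)}$ for deep restricted Boltzmann machines. The method also gives classical algorithms with factors $\kappa^{0.385}$ and $\kappa^{1/4+o(1)}$, both of which are below the earlier quantum bound. All four results follow from a spectral gap estimate, independent of the number of units, for a random walk on partially erased configurations.

## Introduction

A Boltzmann machine (BM) assigns to a configuration $s$ of binary visible and hidden units the probability $P(s)=e^{-H(s)}/Z$, where
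$$H(s)=-\sum_i b_is_i-\sum_{i<j}w_{ij}s_is_j .$$
We take its graph to be connected, with $E$ edges. Restricted BMs and deep restricted BMs (dRBMs) have bipartite graphs, since their layers can be divided by parity. The regularized log-likelihood has derivatives
$$\frac{\partial O_{\rm ML}}{\partial w_{ij}}=\langle s_is_j\rangle_{\rm data}-\langle s_is_j\rangle_{\rm model}-\lambda w_{ij},\tag{1}$$
and similarly for the biases. Training therefore calls for Gibbs samples from the machine itself and from the machines obtained by clamping the visible units to each of the $N_{\rm train}$ training vectors.

Wiebe, Kapoor and Svore [1] obtain these samples from the mean-field (MF) approximation. This is a product distribution $Q$ whose means satisfy
$$\log\frac{\mu_i}{1-\mu_i}=b_i+\sum_jw_{ij}\mu_j .\tag{2}$$
As in the proof of their Lemma 1, put $\log Z_Q=\mathbb E_Q[-H-\log Q]$. They assume that a number $\kappa$ is known with
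$$e^{-H(s)}/Z_Q\le\kappa\,Q(s)\quad\text{for all }s,\tag{3}$$
and likewise a number $\kappa_v$ for each training vector $v$. Write $\bar\kappa=\kappa+\max_v\kappa_v$. Their Theorem 1 states that quantum rejection sampling, in an algorithm called GEQS, estimates the gradient with $\tilde O(N_{\rm train}E\sqrt{\bar\kappa})$ operations. The later classical algorithm IRS [2] is linear in $\bar\kappa$. To our knowledge, these are the best published bounds in terms of $\bar\kappa$.

We show that the same samples can be produced, to any accuracy $\epsilon$, with
$$\tilde O\big(N_{\rm train}E\,\bar\kappa^{\,c/2+o(1)}\big)\ \text{quantum operations}\quad\text{or}\quad\tilde O\big(N_{\rm train}E\,\bar\kappa^{\,c+o(1)}\big)\ \text{classical operations}.\tag{4}$$
Here $c=2/\sqrt{27}<0.385$ for arbitrary graphs and $c=1/4$ for bipartite graphs. The $o(1)$ term depends only on $\bar\kappa$, and the dependence on $1/\epsilon$ is polylogarithmic. The weights may have any signs and sizes, and no quantum random access memory is used. The formal statements are Theorems 1 and 2 in the appendix.

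## GEQW Algorithm

We call the quantum algorithm Gradient Estimation via Quantum Walk (GEQW). Quantum rejection sampling [3, 4] treats the density ratio as a black box, and in that setting the square root cannot be improved [4]. Other approaches improve different parameters. Koehler, Lee and Risteski [5] give samplers whose cost depends on the spectrum of $w$. Short-path algorithms [6, 7] beat Grover search for some families of optimization problems. Multivariate mean estimation [8] can reduce the number of Gibbs states needed, but not the cost of each. Table I compares the bounds available under (3).

| Algorithm | Computer | Any graph | dRBM |
|---|---|---|---|
| IRS [2] | classical | $\bar\kappa$ | $\bar\kappa$ |
| GEQS [1] | quantum | $\bar\kappa^{1/2}$ | $\bar\kappa^{1/2}$ |
| GECW (this paper) | classical | $\bar\kappa^{0.385}$ | $\bar\kappa^{1/4+o(1)}$ |
| GEQW (this paper) | quantum | $\bar\kappa^{0.193}$ | $\bar\kappa^{1/8+o(1)}$ |

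*Table I. The factor multiplying $\tilde O(N_{\rm train}E)$ in the cost of one gradient.*

The structure that we exploit comes from (2). These equations cancel the linear terms in the log-density ratio, which leaves a homogeneous quadratic form $q(s-\mu)$. If a random fraction $t$ of the units is kept and the others are replaced by their means, then a fraction $t^2$ of $q$ survives on average. Part of a likely configuration can therefore be recognized before the rest has been guessed.

GEQW uses a walk that erases and refills random sets of units, weighting each partial configuration by $e^q$. The fully erased configuration is called the root, and it receives extra weight. Phase estimation on the quantized walk converts the MF state, which sits at the root, into the stationary state of the walk. A measurement then extracts the coherent Gibbs state.

The exponent can be anticipated as follows. Let $L=\log\kappa$, and consider a cluster of configurations with $q=L$ and $Q$-probability $e^{-u}$. With $e^{cL}$ attempts we can guess a fraction $t=cL/u$ of one of them. The weight of the resulting partial configurations is smaller than that of the cluster by a factor of about $e^{L(1-t^2)-u(1-t)}$. This is at most $e^{cL}$ when $u^2(L-u)\le c^2L^3$, which holds for every $u$ if $c^2=4/27$.

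This sketch ignores that a single rare unit can carry much of the information in a configuration. The walk therefore includes a move that sums over all choices of two such units at cost $\tilde O(E)$. Appendix B gives the proof.

Several ingredients are borrowed.

- Walks on partial assignments go back to Sinclair and Jerrum [9]; see also [10].
- The extra weight at the root is in the spirit of multicanonical sampling [11], and the two-unit move resembles the Hamming ball sampler [12].
- Centering a quadratic importance weight at a fixed point is used in [5], and the decay of homogeneous polynomials under noise is used in [7].
- The analysis uses multicommodity flows [13] and a pointwise version of the chain-rule argument behind Shearer's inequality [14].
- The quantization is that of [15, 16].

Our contribution is the walk itself and the bound on its gap in terms of $\kappa$ alone.

## GECW Algorithm

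Gradient Estimation via Classical Walk (GECW) runs the same walk on an ordinary computer. Its cost is the inverse of the spectral gap, whereas that of GEQW is the square root of this quantity. Because $c<1/2$, GECW already has a smaller worst-case bound than GEQS, including for fully connected machines.

## Conclusions

The promise (3) permits much faster sampling than rejection methods achieve, because a solution of the MF equations is more than a generic proposal distribution. The gain also carries over to training by amplitude estimation (Corollary 1).

The comparison is between worst-case bounds. GEQS accepts with probability $Z/(\kappa Z_Q)$, so it can be faster on machines where $Z/Z_Q$ is very large. Our factor $\kappa^{o(1)}$ is large for moderate $\kappa$, and the walk uses $\tilde O(E+\log\kappa)$ qubits of workspace. The proof needs both (2) and (3), so it does not cover the hedged or clipped variants in [1]. We do not know whether the exponents are optimal.

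## Appendix A: A weighted graph for state preparation

We first rewrite the promise, and then define the graph on which the walk runs. Complementing units if necessary, we assume that every $\mu_i\le1/2$. Let $L$ be the larger of $\lceil\log\kappa\rceil$ and a sufficiently large integer constant, and put
$$m=\lceil L^{2/3}\rceil,\qquad \rho=L^{-3}.$$
All implied constants are absolute.

**Lemma 1.** *Let $q(y)=\sum_{i<j}w_{ij}y_iy_j$. Then $e^{-H(s)}=Z_QQ(s)e^{q(s-\mu)}$, and $q\le L$ on the box $\prod_i[-\mu_i,1-\mu_i]$.*

*Proof.* Expand $-H-\log Q$ in $y=s-\mu$. The quadratic part is $q$, and the linear part vanishes by (2). The constant term is the mean under $Q$, which is $\log Z_Q$. By (3), $q\le L$ at the corners of the box, and a multilinear function attains its maximum at a corner. ∎

We treat two cases together.

- In the *general case*, let $[n]$ be the set of all units, and put $\Psi=q$, $r=2$ and $c=2/\sqrt{27}$.
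- In the *bipartite case*, let $[n]$ be one side of the graph, and put $r=1$ and $c=1/4$. With $y'$ the centered $Q$-random state of the other side, put
$$\Psi(y)=\log\mathbb E\,e^{q(y,y')}=\sum_j\log\mathbb E\exp\Big(y'_j\sum_iw_{ij}y_i\Big).$$

In both cases $\Psi(0)=0$, $\Psi\le L$ on the box, and $\Psi$ is convex in each coordinate. In the bipartite case it is also jointly convex and nonnegative, and for every $S\subseteq[n]$
$$\sum_{i\in S}y_i\,\partial_i\Psi(y)=q(y_S,\bar y')\le L.\tag{A1}$$
Here $y_S$ is $y$ with zeros outside $S$, and $\bar y'$ is the mean of $y'$ after tilting by $e^{q(y,y')}$.

**Definition 1.** For $x\in\{0,1\}^n$ and $U\subseteq[n]$, let $\psi(x_U)=\Psi((x-\mu)_U)$ and $\psi(x)=\psi(x_{[n]})$. A *completion* of $x_U$ agrees with $x$ on $U$, and a random completion draws the other units from $Q$. Let $x^F$ be $x$ with the units in $F$ set to zero. A unit $i$ is a *pivot* of $x$ if $x_i=1$ and $\psi(x)-\psi(x_{[n]\setminus i})\ge1$.

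By Lemma 1, the Gibbs marginal on $[n]$ is
$$P(x)=Q(x)e^{\psi(x)-K},\qquad K=\log(Z/Z_Q).$$
It suffices to prepare this marginal, since any remaining units are conditionally independent given $x$.

**Lemma 2.** *The following hold.*

*(a) A random completion $z$ of $x_U$ has $\mathbb E\psi(z)\ge\psi(x_U)$. Moreover, $0\le K\le L$ and $\mathbb E_Qe^{\psi(x_U)}\le e^K$.*

*(b) If $V$ keeps each element of $U$ independently with probability $1-\rho$, then $\mathbb E\psi(x_V)\ge\psi(x_U)-1$.*

*(c) If $x_i=1$ and $i$ is not a pivot of $x$, then $\psi(x^{i})\ge\psi(x)-2$.*

*(d) In the general case, put $g_{ij}=w_{ij}(x_i-\mu_i)(x_j-\mu_j)$ and $d_i=\sum_{j\in U}g_{ij}$. With all indices in $U$,*
$$\sum_id_i^2+\sum_{i<j}g_{ij}^2\le81\,(4L-\psi(x_U))^2 .$$

*(e) The number $N(x)$ of sets of at most $r$ pivots satisfies $N(x)e^{\psi(x)}\le O(L^4)(1+e^{\psi(x)})$.*

*Proof.* Part (a) follows from Jensen's inequality, applied one coordinate at a time, and from $\Psi\le L$. In (b), the mean is $(1-\rho)^2\psi(x_U)\ge\psi(x_U)-2\rho L$ in the general case. In the bipartite case it is at least $\psi(x_U)-\rho L$, by convexity and (A1). For (c), use $\mu_i\le1/2$ in
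$$\psi(x)-1<\psi(x_{[n]\setminus i})\le\mu_i\psi(x)+(1-\mu_i)\psi(x^i).$$

For (d), take uniform signs $\sigma_i$ and let $V=\{i\in U:\sigma_i=1\}$. Then
$$Y:=4L-4\psi(x_V)=4L-\psi(x_U)-\sum_id_i\sigma_i-\sum_{i<j}g_{ij}\sigma_i\sigma_j\ge0 .$$
Bonami's lemma [17, Chapter 9] gives $\mathbb EY^4\le81(\mathbb EY^2)^2$ for any polynomial of degree at most two in uniform signs. Hölder's inequality then gives $\mathbb EY^2\le81(\mathbb EY)^2$, which proves (d).

In the general case, (d) with $U=[n]$ bounds the number of pivots by $81(4L-\psi(x))^2$. In the bipartite case, convexity gives $y_i\partial_i\Psi(y)\ge1$ for each pivot, where $y=x-\mu$. There are then at most $L$ pivots, by (A1). In both cases $N(x)=O((4L-\psi(x))^4)$, which gives (e). ∎

We will often combine (a) or (b) with the following form of Markov's inequality:
$$X\le L\ \text{ and }\ \mathbb EX\ge t\ge-L\quad\Longrightarrow\quad\Pr[X\ge t-1]\ge\frac1{L-t+1}\ge\frac1{3L}.\tag{A2}$$

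**Definition 2.** Choose a *level* $k$ uniformly from $\{0,\dots,m\}$, and put each unit in $U$ independently with probability $(1-\rho)k/m$. A possible outcome $(k,U)$ is a *mask*. We write it as $U$ and its probability as $\nu(U)$. The unique mask of level zero is $\bot$. Given a parameter $J\ge0$, we adopt the convention $\psi(z_\bot)=J$.

**Definition 3.** The graph $\mathcal G_J$ has three kinds of vertices: *configurations* $x\in\{0,1\}^n$, *junctions* $(U,z)$ with $U$ a mask and $z\in\{0,1\}^n$, and *fragments* $[U,z_U]$ with $\psi(z_U)\ge-L$. The fragment with mask $\bot$ is the *root*. There are two kinds of edges.

1. The junction $(U,z)$ is joined to the fragment $[U,z_U]$, if that fragment exists, with weight $\nu(U)Q(z)e^{\psi(z_U)}$.
2. For each mask $U$ and each set $F$ of at most $r$ pivots of $x$, the configuration $x$ is joined to $(U,x^F)$ with weight $\nu(U)Q(x)e^{\psi(x)}$. If $U=\bot$ and $F=\emptyset$, this weight is increased by $\nu(\bot)Q(x)$.

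Edges of the second kind with $U\ne\bot$ and $F=\emptyset$ are *output edges*.

The graph is bipartite, with the junctions on one side. We write $\omega_e$ for the weight of an edge and $\deg u$ for the total weight at a vertex. If $J\ge K$, then Lemma 2(a,e) gives
$$\sum_e\omega_e\le O(L^4)e^J,\qquad\deg({\rm root})=\frac{e^J}{m+1},\qquad\sum_{e\ \rm output}\omega_e=\frac{m\,e^K}{m+1}.\tag{A3}$$
If an output edge is drawn in proportion to its weight, its configuration has law $P$ and is independent of its mask.

## Appendix B: Spectral gap of the walk

For a function $f$ on the vertices, let $\mathcal D(f)=\sum_{e=\{u,u'\}}\omega_e(f(u)-f(u'))^2$. The main estimate is the following.

**Lemma 3.** *There is a number $\Lambda=e^{cL+O(m\log m)}$, depending only on $L$ and $c$, such that for $J\ge K$ every $f$ vanishing at the root satisfies*
$$\sum_u\deg(u)f(u)^2\le\Lambda\,\mathcal D(f).$$
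*In particular, the random walk on $\mathcal G_J$ has second largest eigenvalue at most $1-1/\Lambda$.*

We prove this by routing the weight of each configuration to the root. Call $s$ *remote* if $\psi(s)>K+cL$; other configurations will be routed directly. Three lemmas prepare the route from a remote $s$. The first divides $\log(P(s)/Q(s))$ among the units, the second groups the units into classes, and the third orders the classes for erasure. Throughout, a notation such as $a(R)$ means $\sum_{i\in R}a_i$, and $\phi(t)=\min(t^2,|t|)$.

**Lemma 4.** *There are real-valued scores $a_i=a_i(s)$ with the following properties. For remote $s$,*
$$a([n])=\psi(s)-K,\qquad\sum_i\phi(a_i)\le9L,\qquad a_i\le\log2\ \text{ whenever }s_i=0 .$$
*For all disjoint sets $V,R\subseteq[n]$ and every $z_V$,*
$$\sum_{s:\,s_V=z_V}Q(s)\,e^{a(R)}\le3\,Q(z_V).\tag{B1}$$

*Proof.* Put $a=0$ if $s$ is not remote. For every $s$, define
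$$\alpha_i=\log\frac{P(s_i\mid s_1,\dots,s_{i-1})}{Q(s_i)},\qquad\beta_i=\log\frac{1+e^{\alpha_i}}2=\frac{\alpha_i}2+\log\cosh\frac{\alpha_i}2 .$$
For remote $s$, let $I=\alpha([n])=\psi(s)-K\le L$ and $\Delta=\sum_i\log\cosh(\alpha_i/2)$. If $\Delta\le I/2$, take $a=\alpha$. Otherwise take $a=\theta\beta$, where $\theta=I/(I/2+\Delta)<1$. In either case $a([n])=I$.

We have $\phi(t)\le9\log\cosh(t/2)$. For $|t|\le1$ this follows from $\log\cosh(t/2)\ge t^2/8-t^4/192$, and for larger $|t|$ it follows by convexity. Since $\beta_i$ lies between $0$ and $\alpha_i$, the sum $\sum_i\phi(a_i)$ is at most $9\Delta$ in the first case and $9\theta\Delta$ in the second. Both are at most $9I$. If $s_i=0$, then $Q(s_i)\ge1/2$, so $a_i\le\log2$.

Finally, $e^{a(R)}\le1+e^{\alpha(R)}+e^{\beta(R)}$ for every $s$. Each of these three terms, multiplied by $Q(s_R)$, is a product over $i\in R$ of probability distributions for $s_i$ that depend only on earlier units. Fix the units outside $R$ and sum over those in $R$, from last to first. Each product sums to one, which gives (B1). ∎

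Fix a remote $s$. Call $i$ *heavy* if $|a_i|>18m$. There are at most $L/(2m)\le\sqrt m/2$ heavy units.

Let $\Gamma$ be the law of a coloring that independently gives each unit color $0$ with probability $\rho$, and otherwise a uniform color in $[m]$. Denote its classes by $B_0,\dots,B_m$, and put $B(S)=\bigcup_{k\in S}B_k$. An *$r$-form* is a homogeneous multilinear polynomial of degree $r$ in the indicator vector of a set $S\subseteq[m]$.

**Lemma 5.** *For an absolute constant $C$, a coloring drawn from $\Gamma$ has the following properties with probability at least $1/(8L)$.*

*(i) $|a(B_0)|\le1$ and $\psi(s_{B([m])})\ge\psi(s)-2$.*

*(ii) Each $B_k$ with $k\ge1$ contains at most one heavy unit, and its other units have total score at most $\Theta:=36m\log m$.*

*(iii) There is an $r$-form $\Xi$ with $0\le\Xi([m])\le L+Cm$ such that, for all $S\subseteq[m]$,*
$$\psi(s)-\psi(s_{B(S)})\le\Xi([m])-\Xi(S)+Cm .$$
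*Moreover, $\psi(s_{B(S)})\ge-Cm$ whenever $\Xi(S)\ge0$.*

*Proof.* At most $9L$ units have $|a_i|>1$, so $B_0$ contains one of them with probability at most $9L\rho$. The other scores have a sum of absolute value at most $10L$ and a sum of squares at most $9L$. Their contribution to $a(B_0)$ therefore has second moment at most $9L\rho+100L^2\rho^2$. Hence $\Pr[|a(B_0)|>1]=O(L^{-2})$. By Lemma 2(b) and (A2), property (i) holds with probability at least $1/(4L)$. Condition on any $B_0$ that satisfies it.

Two heavy units share a nonzero color with probability at most $1/8$. For a unit that is not heavy,
$$e^{a_i/(18m)}-1\le\frac{a_i+\phi(a_i)}{18m}.$$
The right side is nonnegative for heavy units, and $\sum_{i\notin B_0}(a_i+\phi(a_i))\le11L$. The total score $X$ of the non-heavy units in a given class thus satisfies $\mathbb Ee^{X/(18m)}\le e^{11L/(18m^2)}\le e$. It exceeds $\Theta$ with probability at most $e/m^2$. So (ii) fails with probability at most $1/4$.

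For (iii) in the bipartite case, put $y=(s-\mu)_{B([m])}$ and $\Xi(S)=\sum_{i\in B(S)}y_i\partial_i\Psi(y)$. Convexity and (A1) give $0\le\Psi(y)\le\Xi([m])\le L$. The remaining claims follow from convexity, (i) and $\Psi\ge0$.

In the general case, put $\ell_k=\psi(s_{B_k})$. Use the notation of Lemma 2(d) for $s$ and $U=B([m])$, noting that $cL-2\le\psi(s_U)\le L$. Expanding in the centered indicators of $B_k$ gives
$$\mathbb E\ell_k^2\le\frac{L^2}{m^4}+\frac{\sum d_i^2}{m^3}+\frac{\sum g_{ij}^2}{m^2}=O(L^2/m^2).$$
The events that two given units share a color are pairwise independent, so
$$\mathbb E\,\ell([m])^2\le\frac{L^2}{m^2}+\frac{\sum g_{ij}^2}{m}=O(L^2/m).$$
Since $L^2\le m^3$, with probability at least $3/4$ we have $\ell([m])^2+\sum_k\ell_k^2=O(m^2)$. Define
$$\Xi(S)=\big[\psi(s_{B(S)})-\ell(S)\big]-\frac1m\Big[\ell(S)^2-\sum_{k\in S}\ell_k^2\Big].$$
Both brackets are $2$-forms. Because $t+t^2/m\ge-m/4$ for all real $t$, we have $\psi(s_{B(S)})\ge\Xi(S)-O(m)$ for every $S$. Also $|\Xi([m])-\psi(s_U)|=O(m)$. Together with (i), these give (iii).

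Thus (ii) and (iii) both hold with conditional probability at least $1/2$. ∎

The next lemma determines the exponents.

**Lemma 6.** *Let $A_1,\dots,A_m\ge0$ and $M>0$, and let $\Xi$ be an $r$-form with $0\le\Xi([m])\le M$. There are nonempty sets $[m]=S_0\supset\dots\supset S_p$, each obtained from its predecessor by one deletion, and a set $S_*\subseteq S_p$ of size at most $r$, such that $A(S_p\setminus S_*)\le cM$ and, for all $j$,*
$$\Xi(S_j)\ge0,\qquad\Xi([m])-\Xi(S_j)\le A([m]\setminus S_j)+cM .$$

*Proof.* Put $\theta=cM$. Call $S$ terminal if deleting at most $r$ elements can bring $A(S)$ to $\theta$ or less. If $[m]$ is terminal, take $p=0$. Otherwise define the $r$-form
$$G(S)=A(S)\ \text{ if }r=1,\qquad G(S)=A(S)^2-\sum_{k\in S}A_k^2\ \text{ if }r=2 .$$
Then $G([m])>0$, and the $r$-form $Y=\Xi-\frac{\Xi([m])}{G([m])}G$ vanishes at $[m]$. Every $r$-form satisfies
$$\sum_{k\in S}Y(S\setminus k)=(|S|-r)Y(S),$$
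and a nonterminal set has more than $r$ elements. We can therefore delete elements one at a time, keeping $Y\ge0$, until we first reach a terminal set $S_p$. This supplies $S_*$ and gives $\Xi(S_j)\ge0$.

Let $S=S_j$ with $j\ge1$, and put $d=A([m]\setminus S)$. The predecessor of $S$ is not terminal. If $r=1$, this gives $A(S)>\theta$. If $r=2$, it gives $A(S)-\max_{k\in S}A_k>\theta$, so
$$G(S)\ge\theta A(S)\ge\theta^2,\qquad G([m])-G(S)\le2dA(S)+d^2 .$$
In both cases $G([m])/G(S)\le(t/\theta)^r$, where $t=\theta+d$. Since $Y(S)\ge0$,
$$\Xi([m])-\Xi(S)\le M\big(1-(\theta/t)^r\big).$$
The right side is at most $t$ exactly when $t^r(M-t)\le M\theta^r$. Over $t\ge0$, the maximum of $t^r(M-t)$ is $M^2/4$ for $r=1$ and $4M^3/27$ for $r=2$. By the choice of $c$, each equals $M\theta^r$. ∎

*Proof of Lemma 3.*

**Order of erasure.** For each remote $s$, draw a coloring $\chi$ from $\Gamma$ conditioned on the properties in Lemma 5. Apply Lemma 6 with $A_k=\max(a(B_k),0)$ and $M=L+Cm$, making all choices deterministically from $(s,\chi)$.

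Put $S_{p+1}=\emptyset$. Let $U_j=B(S_j)$, regarded as a mask of level $|S_j|$, and let $\psi_j=\psi(s_{U_j})$. Thus $U_{p+1}=\bot$, $\psi_{p+1}=J$, and every $\psi_j\ge-Cm\ge-L/2$. For $0\le j\le p$, define two sets.

- $R_j$ is the union of $B_0$ and the classes $B_k$ with $k\in[m]\setminus S_j$ and $a(B_k)>0$.
- $F_j$ is the set of heavy units of positive score in $B(S_j\setminus S_{j+1})$ if $j<p$, and in $B(S_*)$ if $j=p$.

Then $F_j\subseteq U_j\setminus U_{j+1}$ and $|F_j|\le r$. By Lemma 4, $s_i=1$ on $F_j$. With $T=cM+Cm+2\Theta+2=cL+O(m\log m)$, we claim that
$$\psi(s)-a(R_j\cup F)\le\psi_j+T\quad\text{for all }F\subseteq F_j,\tag{B2}$$
$$\psi(s)-a(R_j\cup F_j)\le\psi_{j+1}+T.\tag{B3}$$

Lemmas 5 and 6 give $\psi(s)-\psi_j\le A([m]\setminus S_j)+cM+Cm$ for $j\le p$. Inequality (B2) follows because $A([m]\setminus S_j)\le a(R_j)+1$ and $a(F)\ge0$. For $j<p$, (B3) follows in the same way, using also $A(S_j\setminus S_{j+1})\le a(F_j)+\Theta$. For $j=p$, it follows from $K\le J$ and
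$$\psi(s)-K\le1+A([m])\le1+A([m]\setminus S_p)+A(S_*)+cM\le a(R_p\cup F_p)+T .$$

**The route.** Begin with $s\to(U_0,s)\to[U_0,s_{U_0}]$. Then carry out the following stage for $j=0,\dots,p$.

1. Draw a random completion $x^{(j)}$ of $s_{U_j}$, conditioned on $\psi(x^{(j)})\ge\psi_j-1$. Put $x=x^{(j)}$ and $F^*=F_j$, and follow $[U_j,s_{U_j}]\to(U_j,x)\to x$.
2. While some $i\in F^*$ is not a pivot of $x$, make a *detour*. Draw a mask $V$ of level $m$, conditioned on $i\notin V$ and $\psi(x_V)\ge\psi(x)-3$. Follow
$$x\to(V,x)\to[V,x_V]\to(V,x^i)\to x^i,$$
then replace $x$ by $x^i$ and remove $i$ from $F^*$.
3. Follow $x\to(U_{j+1},x^{F^*})\to[U_{j+1},s_{U_{j+1}}]$.

By Lemma 2(a) and (A2), the condition in step 1 has probability at least $1/(3L)$. In step 2, $\psi(x_{[n]\setminus i})>\psi(x)-1$, so by Lemma 2(b) and (A2) the condition has probability at least $\rho/(3L)$.

There are at most two detours in a stage. By Lemma 2(c), every configuration and detour fragment in stage $j$ has $\psi\ge\psi_j-6\ge-L$. All the edges used therefore exist. The route has $O(m)$ edges and ends at the root.

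**A counting bound.** Let $\mathbb M$ be the measure that gives each remote $s$ mass $Q(s)e^{\psi(s)}$ and then draws its route. Fix $j$, a mask $W$, a configuration $z$ and a real number $\tau$. We claim that
$$\mathbb M\Big\{U_{j+1}=W\text{ and, for some }F\subseteq F_j,\ (x^{(j)})^F=z,\ \psi(s)-a(R_j\cup F)\le\tau\Big\}\le e^{O(m)}\nu(W)Q(z)e^\tau.\tag{B4}$$
The same bound holds with $U_j$ in place of $U_{j+1}$ if $F$ is required to be empty.

To prove this, let $\chi'$ be $\chi$ with the units of $F$ recolored $0$. Put $V=U_j\setminus F$ and $R=R_j\cup F$, which are disjoint. Each of $V$, $R$ and $W$ is a union of classes of $\chi'$, and among these three sets only $R$ includes color $0$. They are therefore specified by $\chi'$ and one of $8^m$ triples of subsets of $[m]$.

Fix $\chi'$ and the triple. The event forces $s_V=z_V$ and $z_F=0$. For a given $s$ there are at most $m^3$ possibilities for $(F,\chi)$, because $F$ consists of at most two heavy units. Each such $\chi$ is drawn with probability at most $8L\,\Gamma(\chi)\le8L\rho^{-2}\Gamma(\chi')$. Given $\chi$, the completion agrees with $z$ outside $U_j$ with probability at most
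$$3L\,Q(z_{[n]\setminus U_j})\le12L\,Q(z_{[n]\setminus V}),$$
where we used $Q(z_F)\ge1/4$. On the event, $e^{\psi(s)}\le e^{\tau+a(R)}$. By (B1), the contribution of this $\chi'$ and this triple is at most
$$L^{O(1)}\,\Gamma(\chi')\,Q(z_{[n]\setminus V})\sum_{s:\,s_V=z_V}Q(s)e^{\tau+a(R)}\le L^{O(1)}\,\Gamma(\chi')\,Q(z)e^\tau .$$
The number of colors that form $W$ equals its level. Hence the colorings $\chi'$ for which a given triple produces $W$ have total $\Gamma$-probability at most $(m+1)\nu(W)$. Summing over $\chi'$ and the triples proves (B4).

**Congestion.** The *load* of an edge is the $\mathbb M$-integral of the number of times that the route uses it. We show that each of the $O(m)$ positions in the route places a load of at most $e^{T+O(m)}\omega_e$ on any edge $e$.

- For the two initial edges at a junction $(W,z)$, the mass is at most $8L(m+1)\nu(W)Q(z)e^{\psi(z)}$. When they are used, $\psi(z)\le\psi(z_W)+2$.
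- For the two edges of step 1 at a junction $(W,z)$, use (B2) and the second version of (B4). Take $\tau=\psi(z_W)+T$ for the edge to the fragment and $\tau=\psi(z)+1+T$ for the edge to the configuration.
- A detour edge at a junction $(V,z)$ has weight $\nu(V)Q(z)e^\eta$, where $\eta$ is $\psi(z)$ or $\psi(z_V)$. When it is used, $\psi_j\le\eta+6$ and $z=(x^{(j)})^F$ for some $F\subseteq F_j$. Use (B2), and sum (B4) over $W$ with $\tau=\eta+6+T$. That event depends only on $(s,\chi,x^{(j)})$. Given all earlier choices, the detour draws the mask $V$ with probability at most $3L\rho^{-1}(m+1)\nu(V)$. Multiplying gives the bound.
- The first edge of step 3 joins a configuration $z$ to a junction with mask $W$. Use (B2) and (B4) with $\tau=\psi(z)+6+T$.
- The last edge joins a junction $(W,z)$ to its fragment, and $z=(x^{(j)})^{F_j}$. Use (B3) and (B4) with $\tau=\psi(z_W)+T$. This includes the edges at the root.

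The Cauchy–Schwarz inequality along each route now gives
$$\sum_{s\ \rm remote}Q(s)e^{\psi(s)}f(s)^2\le e^{T+O(m)}\,\mathcal D(f).$$

**The remaining vertices.** If $s$ is not remote, use the path $s\to(\bot,s)\to{\rm root}$. These paths are edge-disjoint. Their edges have weights $Q(s)(1+e^{\psi(s)})/(m+1)$ and $Q(s)e^J/(m+1)$, and $1+e^{\psi(s)}\le2e^{cL+J}$. Together with the remote case, this gives
$$\sum_xQ(x)(1+e^{\psi(x)})f(x)^2\le e^{T+O(m)}\,\mathcal D(f).\tag{B5}$$
By Lemma 2(e), this bounds the contribution of the configurations to the sum in Lemma 3.

Let $u=[U,x_U]$ be a fragment other than the root. Its degree is $\nu(U)Q(x_U)e^{\psi(x_U)}$. By (A2), its completions $z$ with $\psi(z)\ge\psi(x_U)-1$ have probability at least $1/(3L)$. Summing over those completions,
$$\deg(u)f(u)^2\le9L\sum_z\nu(U)Q(z)e^{\psi(x_U)}\Big[\big(f(u)-f(U,z)\big)^2+\big(f(U,z)-f(z)\big)^2+f(z)^2\Big].$$
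The sum over all such $u$ is at most $O(L)\big[\mathcal D(f)+\sum_zQ(z)e^{\psi(z)}f(z)^2\big]$, which (B5) controls.

Finally, every edge at a junction $u$ leads to a vertex $u'$ already treated, and $f(u)^2\le2f(u')^2+2(f(u)-f(u'))^2$. Multiplying by $\omega_e$ and summing bounds the contribution of the junctions. The eigenvalue bound follows from the variational characterization of the gap, since subtracting $f({\rm root})$ from $f$ does not change $\mathcal D(f)$. ∎

## Appendix C: State preparation by quantum and classical walks

The scores and routes above appear only in the analysis. The algorithms need only to sample an edge at a given vertex, or to prepare
$$|u\rangle=\sum_{e\ni u}\sqrt{\omega_e/\deg u}\;|e\rangle .$$

We follow the cost conventions of [1]. The MF parameters are given, or are computed at cost $\tilde O(E)$. The notation $\tilde O$ hides factors polynomial in $\log(E/\epsilon)$ and in the number of bits per parameter. An approximate solution of (2) suffices if it is exact for biases that differ from $b$ by $O(\epsilon)$ in total, since this changes $\log\kappa$ and the Gibbs state by $O(\epsilon)$.

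**Lemma 7.** *A step of the walk on $\mathcal G_J$ costs $\tilde O(E)L^{O(1)}$ classical operations. The reflections about the span of the states $|u\rangle$ on either side of $\mathcal G_J$ cost the same number of gates.*

*Proof.* Encode an edge as $(U,z,F)$, where $(U,z)$ is its junction and a special value of $F$ marks the edge to the fragment. For the other edges, the configuration $z+F$ is obtained reversibly by flipping the units in $F$.

At a fragment, draw the units outside $U$ from $Q$. At a configuration, compute $\psi$ and the pivots. Then draw the level, the elements of $F$ in increasing order, and the set $U$. Finding the pivots costs $\tilde O(E)$, because changing one unit affects only as many terms of $\Psi$ as that unit has neighbors.

At a junction $(U,z)$, the same observation gives the weights of all edges with $|F|\le1$ at total cost $\tilde O(E)$. Pairs occur only in the general case. Put $h_i=\sum_jw_{ij}(z_j-\mu_j)$. The pair $F=\{i,j\}$ is allowed exactly when $z_i=z_j=0$ and both $(1-\mu_i)(h_i+w_{ij})$ and $(1-\mu_j)(h_j+w_{ij})$ are at least one. Its weight is then
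$$\nu(U)Q(z)e^{\psi(z)}\cdot\frac{\mu_ie^{h_i}}{1-\mu_i}\cdot\frac{\mu_je^{h_j}}{1-\mu_j}\cdot e^{w_{ij}} .$$

We sum over adjacent pairs directly. For nonadjacent pairs, both the weight and the condition factorize. If $i$ has $D_i$ neighbors, its non-neighbors $j>i$ form at most $D_i+1$ intervals. Each interval is a disjoint union of $O(\log n)$ dyadic intervals, fixed by the graph. A binary tree of partial sums therefore gives, for every $i$, the total weight of the pairs with smaller element $i$, at total cost $\tilde O(E)$. We draw $i$ from these totals, scan the edges to obtain its row of $w$, and draw $j$.

Each procedure consists of product distributions and a constant number of choices among $O(n+m)$ options, with weights computed by a fixed arithmetic circuit. Replacing the choices by controlled rotations and uncomputing the arithmetic prepares $|u\rangle$, controlled on $u$. Conjugating a reflection about the zero state by this preparation gives the required reflection.

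Only nonnegative weights are added, so floating-point arithmetic suffices. In the general case the pivot test is exact. In the bipartite case we use the same deterministic rounding at both ends of an edge, with error at most $1/4$ and threshold $3/4$. This preserves the inequality for non-pivots and changes only the constant in Lemma 2(e). Similarly, the cutoff for fragments may lie anywhere in $[-L,-L+2]$. ∎

---

**Algorithm 1.** Gibbs state preparation for GEQW.

*Input:* weights $w$, MF parameters $\mu$, the bound $\kappa$ and an error $\epsilon$.

*Output:* an approximation to $\sum_s\sqrt{P(s)}\,|s\rangle$.

For $J=L,L-1,\dots,0$, repeat the following trial $O(L^9\log(1/\epsilon))$ times.

1. Prepare $|{\rm root}\rangle$, which is the MF state with mask $\bot$.
2. Use phase estimation to test whether the state is $|\pi\rangle\propto\sum_e\sqrt{\omega_e}|e\rangle$.
3. If it is, measure whether the edge is an output edge.
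4. If it is, discard the mask, append any remaining units by controlled rotations, and return the state.

If no trial returns, output a fixed state.

---

**Theorem 1.** *Suppose that a Boltzmann machine with at most $E$ edges and $E+1$ units satisfies (2) and (3). Let $c=2/\sqrt{27}$, or $c=1/4$ if its graph is bipartite. Its coherent Gibbs state can be prepared to trace distance $\epsilon$ with $\tilde O(E\kappa^{c/2+o(1)})$ gates. A classical algorithm samples its Gibbs distribution to total variation distance $\epsilon$ with $\tilde O(E\kappa^{c+o(1)})$ operations. In both bounds, $\kappa^{o(1)}$ stands for $\exp(O(L^{2/3}\log L))$.*

*Proof.* Let $J\ge K$. The overlaps between states on opposite sides of $\mathcal G_J$ are $\omega_{uu'}/\sqrt{\deg u\deg u'}$. The nonzero singular values of this matrix are the positive eigenvalues of the walk. By Lemma 3, the value $1$ is simple and the others are at most $1-1/\Lambda$. The two spans intersect in the line through $|\pi\rangle$.

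We use Szegedy's spectral lemma [15, 16]. If two orthonormal families have overlap singular values $\cos\theta_l$, consider the product of the reflections about their spans, restricted to the sum of those spans. Its fixed space is their intersection, and its other eigenvalues are $-1$ or $e^{\pm2i\theta_l}$ with $\theta_l\ne0$.

Here every nonzero eigenphase has magnitude $\Omega(\Lambda^{-1/2})$. Phase estimation therefore implements step 2 to error $\eta$ with $O(\sqrt\Lambda\log(1/\eta))$ reflections [16]. By (A3), an ideal trial succeeds with probability
$$\frac{\deg({\rm root})}{\sum_e\omega_e}\cdot\frac{\sum_{e\ \rm output}\omega_e}{\sum_e\omega_e}\ge\Omega(L^{-9})\,e^{K-J}.$$
On success, the configuration is unentangled from the mask and has amplitudes $\sqrt{P(x)}$, whatever the value of $J$.

The loop includes $J=\lceil K\rceil$. With probability at least $1-\epsilon/2$, the ideal algorithm thus returns the exact state before $J$ falls below $K$. There are $O(L^{10}\log(1/\epsilon))$ trials, and we divide the remaining error $\epsilon/2$ among them. Lemma 7 gives the gate count.

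Classically, start from a random edge at the root, and alternately resample the edge at its junction and at its other endpoint. The stationary law is proportional to $\omega_e$. By (A3), the initial $\chi^2$-divergence from it is $O(L^5)$. By the singular value bound, $O(\Lambda\log(L/\eta))$ rounds bring the total variation distance below $\eta$. Return the configuration if the edge is an output edge, and use the same loop over $J$. ∎

## Appendix D: Gradient calculation

**Theorem 2.** *Consider a Boltzmann machine on a connected graph with $E$ edges. Suppose that it and its clamped versions satisfy (2) and (3), and let $c$ be as in Theorem 1. GEQW outputs a gradient estimate whose law is within total variation distance $\epsilon$ of the output of GEQS with exact samples. It uses*
$$\tilde O\Big(N_{\rm train}\,E\,\big(\kappa+\max_v\kappa_v\big)^{c/2+o(1)}\Big)$$
*quantum operations. GECW does the same classically, with exponent $c+o(1)$.*

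*Proof.* GEQS draws $N_{\rm train}$ independent model samples and one clamped sample for each training vector, and substitutes their averages into (1). Draw each of these samples using Theorem 1 with error $\epsilon/(2N_{\rm train})$. Clamping adds no units or edges and preserves bipartiteness. Forming all the averages takes $O(N_{\rm train}E)$ further arithmetic operations. ∎

The second algorithm of [1], GEQAE, reads the training set through an oracle $U_O:|p\rangle|0\rangle\mapsto|p\rangle|v_p\rangle$ and computes the clamped MF parameters coherently. Theorem 2 of [1] obtains one derivative to error $\delta$ with $\tilde O(E\bar\kappa/\delta)$ operations. That paper reduces the factor $\bar\kappa$ to $\sqrt{\bar\kappa}$ when the acceptance probability is known up to a constant factor. Theorem 1 improves both exponents without that extra knowledge.

**Corollary 1.** *In this access model, any one derivative of $O_{\rm ML}$ can be estimated to error $\delta$, with probability at least $2/3$, using $O(1/\delta)$ queries to $U_O$ and $\tilde O(E\bar\kappa^{c/2+o(1)}/\delta)$ other operations.*

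*Proof.* Query a uniform superposition of the training indices, and run Algorithm 1 on the clamped machine with bound $\bar\kappa$ and error $\delta/4$. The algorithm has a fixed maximum length, so its measurements can be deferred. The resulting unitary produces $s_is_j=1$ with a probability within $\delta/4$ of $\langle s_is_j\rangle_{\rm data}$.

Amplitude estimation [18] finds such a probability to error $\delta/4$, with success probability at least $8/\pi^2$, from $O(1/\delta)$ uses of the unitary and its inverse. Take the median of a constant number of runs, do the same for the model average, and substitute into (1). The biases are treated in the same way. ∎
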